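\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Adversarial Price of Fragmentation Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dividing ride requests between two platforms can increase the cost of moving empty vehicles. S\'ejourn\'e, Samaranayake and Banerjee characterized this increase for random divisions. For the worst division they proposed a heuristic with no guarantee. We study what guarantee is possible on a network with $n$ stations. In general, the worst-case increase can be approximated within a factor $n$, while a factor $n^{1-\varepsilon}$ is NP-hard, even for demands whose loss under random division vanishes exponentially. With symmetric travel times and balanced demand, standard semidefinite rounding gives a factor $O(\sqrt{\log n})$. Our main result is that a power of $\log n$ is necessary in this case: no polynomial-time algorithm achieves $(\log n)^{1/6-\varepsilon}$ unless NP has quasi-polynomial-time algorithms. The same bound therefore holds for maximizing the sum of $|f(x)-f(y)|$ over given pairs of a finite metric space, among $1$-Lipschitz functions $f$. With Manhattan travel times, in contrast, a factor $4$ is achievable for every demand.
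\end{abstract}

\section{Introduction}

A Mobility-on-Demand (MoD) platform has to move empty vehicles from places where trips end to places where trips begin. A single platform avoids much of this work, because one passenger's trip often brings a vehicle to the next passenger. When the two passengers use different platforms, that saving is lost.

S\'ejourn\'e, Samaranayake and Banerjee~\cite{SSB} call the loss the \emph{Price of Fragmentation} (PoF). They scale demand by a factor $\theta$ and let passengers choose between two firms at random. If market shares are the same on all routes, the PoF either decays exponentially (the \emph{fragmentation-resilient} regime) or grows like $\sqrt\theta$ (the \emph{fragmentation-affected} regime), and a linear program tells which. If shares vary between routes, there is also a term $L\theta$, which dominates whenever $L>0$.

A city may know its total demand without knowing how firms will come to divide it. It then needs the largest possible value of $L$. This is the \emph{adversarial} PoF, considered in~\cite[Appendix C]{SSB}. The authors observe that it is a convex maximization problem, a class that is hard in general. They use a subgradient heuristic, which finds a split of one hour of New York taxi demand that raises the cost by $567\%$. This leaves open whether the heuristic could be replaced by a method that is always accurate within a constant factor.

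We show that it cannot, unless P${}={}$NP, and that the unavoidable error grows with the network. The more difficult case is balanced demand, where a monopolist does no rebalancing at all.

\subsection{Summary of our Results}

Let $\Gamma$ be the largest increase in rebalancing cost over all splits between two firms. An algorithm \emph{approximates $\Gamma$ within a factor $K$} if it returns a number in $[\Gamma/K,\Gamma]$. Our lower bounds thus apply even if no split has to be produced. For every fixed $\varepsilon>0$ we obtain the following picture.

\begin{center}
\begin{tabular}{lll}
\hline
Instances & Achievable factor & Unachievable factor\\
\hline
General & $n$ & $n^{1-\varepsilon}$, unless P${}={}$NP\\
Symmetric times, balanced demand & $O(\sqrt{\log n})$ & $(\log n)^{1/6-\varepsilon}$, unless NP${}\subseteq{}$QP\\
Manhattan times, any demand & $4$ & \\
\hline
\end{tabular}
\end{center}

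\noindent Here QP is deterministic time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

The first and third rows are elementary (Section~\ref{sec:warm}). The hard instances in the first row have symmetric travel times in $\{1,2\}$ and are fragmentation-resilient.

Our main result is the lower bound in the second row (Theorem~\ref{thm:main}). It holds for very simple demand: the stations are divided into districts, and there is one trip between each ordered pair of stations in a district. The upper bound in that row is a standard rounding argument. Together they show that, if NP${}\not\subseteq{}$QP, the best factor lies between two positive powers of $\log n$. We do not determine the exponent.

\subsection{Related Work}

Later studies of fragmented ride markets measure the cost of non-coordination from trip data~\cite{Kondor}, or model competition and integration in equilibrium~\cite{Zhou}. We know of no earlier approximation guarantee or hardness proof for the adversarial PoF.

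For balanced demand and symmetric travel times, $\Gamma$ is the largest total stretch of the trips under a $1$-Lipschitz map to the line. This is a weighted form of the average distortion studied by Rabinovich~\cite{Rab}. A quadratic relative, with product weights, is the spread constant of Alon, Boppana and Spencer~\cite{ABS}. Farhadi, Louis and Tetali~\cite{FLT} show that the spread constant is NP-hard to compute exactly, and approximate it by Gaussian projection. Naor~\cite{Naor} and Spalding-Jamieson~\cite{SJ} study the loss in passing from Euclidean space to the line. Hardness for the related problem of vertex expansion is proved in~\cite{LRV} under the Small-Set Expansion Hypothesis.

The closest work to our proof is OpenAI's reduction for Vertex Cover~\cite{OAI}. We take four ideas from it: placing a constraint on each pair of $q$ positions, defining a norm by compatible labels, resampling one position while the others keep their questions, and reading lists of labels from the gradient of a Lipschitz function. Hardness within every \emph{constant} factor should be regarded as essentially a consequence of that work. Its construction uses one coordinate for each label, so its size is doubly exponential in $q$. At quasi-polynomial size, the gap it can give is therefore at most a power of $\log\log n$.

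We obtain a gap of nearly $\sqrt q$ using only about $q^3$ coordinates. To do so we represent whole labelings by tensor powers, compress their convex hull, and prove an inequality for selections from the compressed hulls that loses only a constant (Lemma~\ref{lem:select}). Tensoring to suppress partial agreement is a familiar device, used for example in~\cite{KV}. The compression combines the Johnson--Lindenstrauss lemma with Maurey's sampling argument~\cite{Pisier}.

\section{Setting and Preliminaries}

\subsection{Basic setting}

We use the model of~\cite{SSB}.

\medskip\noindent\textbf{Network Model}: There are $n$ stations. The travel times $\tau_{ij}$ are rational, are positive for $i\ne j$, vanish for $i=j$, and obey the triangle inequality. They are \emph{symmetric} if $\tau_{ij}=\tau_{ji}$. They are \emph{Manhattan} if the stations are given as points of the plane and $\tau$ is the $\ell_1$ distance.

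\medskip\noindent\textbf{Demand Model}: There are $\Lambda_{ij}\ge0$ trips from $i$ to $j$. The demand is \emph{balanced} if every station has as many arrivals as departures.

\medskip\noindent\textbf{Rebalancing}: The rebalancing cost $RC(\Lambda)$ is the least cost of a flow of empty vehicles that restores the supply at every station. Call $\alpha\in\R^n$ a \emph{potential} if $\alpha_i-\alpha_j\le\tau_{ij}$ for all $i,j$, and write $\Delta_{ij}\alpha=\alpha_j-\alpha_i$. By linear programming duality,
\begin{equation}\label{eq:dual}
RC(\Lambda)=\max_{\alpha}\sum_{i,j}\Lambda_{ij}\,\Delta_{ij}\alpha .
\end{equation}
Here and below, $\alpha$ and $\beta$ range over potentials. For symmetric travel times these are exactly the $1$-Lipschitz functions. If the maximizer in \eqref{eq:dual} is unique up to an additive constant, the demand is fragmentation-resilient~\cite[Section 4]{SSB}.

\subsection{The Adversarial Price of Fragmentation}

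\begin{definition}(\textbf{Adversarial PoF})
The worst duopoly cost and the adversarial PoF are
\[
W=\max_{0\le\Lambda^a\le\Lambda}\big[RC(\Lambda^a)+RC(\Lambda-\Lambda^a)\big],
\qquad
\Gamma=W-RC(\Lambda).
\]
\end{definition}

The program for $W$ is the one in~\cite[Appendix C]{SSB}. Writing $\Lambda^a_{ij}=\rho_{ij}\Lambda_{ij}$ shows that $\Gamma$ is the maximum of the linear coefficient $L$ over all market shares $\rho$.

Fix a maximizer $\alpha^*$ in \eqref{eq:dual}, and define
\[
\gain(\alpha)=\sum_{i,j}\Lambda_{ij}\,(\Delta_{ij}\alpha-\Delta_{ij}\alpha^*)_+,
\qquad
Q=\max_\alpha\sum_{i,j}\Lambda_{ij}\,|\Delta_{ij}\alpha| .
\]

\begin{proposition}\label{prop:dual}
The following hold.
\begin{enumerate}
\item[(i)] $\max_\alpha\gain(\alpha)\le\Gamma\le2\max_\alpha\gain(\alpha)$.
\item[(ii)] If travel times are symmetric, then $Q\le W\le2Q$.
\item[(iii)] If in addition the demand is balanced, then $\Gamma=W=Q$.
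\end{enumerate}
\end{proposition}

\begin{proof}
Apply \eqref{eq:dual} to each firm and maximize over the split first. This gives
\begin{equation}\label{eq:W}
W=\max_{\alpha,\beta}\sum_{i,j}\Lambda_{ij}\max\{\Delta_{ij}\alpha,\Delta_{ij}\beta\}.
\end{equation}
For (i), take $\beta=\alpha^*$ for the lower bound, and use $\max\{s,t\}-p\le(s-p)_++(t-p)_+$ for the upper bound. For (ii), take $\beta=-\alpha$, and use $\max\{s,t\}\le|s|+|t|$.

For (iii), balance gives $\sum\Lambda_{ij}\Delta_{ij}\alpha=0$ for every $\alpha$, so $RC(\Lambda)=0$. Since $\max\{s,t\}=(s+t)/2+|s-t|/2$, the sum in \eqref{eq:W} equals $\sum\Lambda_{ij}|\Delta_{ij}(\alpha-\beta)/2|$. As $(\alpha-\beta)/2$ is a potential, $W\le Q$.
\end{proof}

\section{Warm up: Networks with Unrestricted Demand}\label{sec:warm}

We begin with the case that can be settled by short arguments. It also shows why balanced demand needs a different construction.

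\begin{proposition}\label{prop:easy}
In polynomial time, $\Gamma$ can be approximated within a factor $n$ on every network, and within a factor $4$ if travel times are Manhattan.
\end{proposition}

\begin{proof}
Every potential has $\Delta_{ij}\alpha\le\tau_{ji}$. By \eqref{eq:W},
\[
\Gamma\le S:=\sum_{i,j}\Lambda_{ij}(\tau_{ji}-\Delta_{ij}\alpha^*),
\]
and each term of $S$ is nonnegative. Suppose we have $k$ potentials such that, for every pair $(i,j)$, one of them attains $\Delta_{ij}\alpha=\tau_{ji}$. Their gains add up to at least $S$, so the largest gain lies in $[\Gamma/k,\Gamma]$. In general we use the $n$ potentials $j\mapsto\tau_{ji}$, one for each $i$. For Manhattan times we use the four functions $\pm x\pm y$ of the coordinates.
\end{proof}

\begin{theorem}\label{thm:general}(\textbf{Unrestricted demand})
For every $\varepsilon>0$, it is NP-hard to approximate $\Gamma$ within $n^{1-\varepsilon}$, even if travel times are symmetric with values in $\{1,2\}$ and the demand is fragmentation-resilient.
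\end{theorem}

\begin{proof}
Let $G$ be a graph on $[m]=\{1,\dots,m\}$. Create stations $s_0,\dots,s_m,t_0,\dots,t_m$. The travel time between $s_i$ and $t_j$ is $1$ if $i=0$, or $j=0$, or $ij$ is an edge of $G$. All other travel times are $2$, so the triangle inequality holds. For each $i\in[m]$ create one trip on each of the routes $s_i\to t_i$, $s_i\to t_0$ and $s_0\to t_i$. Add $m+1$ trips $s_0\to t_0$.

A monopolist can send two empty vehicles along each $t_0\to s_i$, two along each $t_i\to s_0$, and one along $t_0\to s_0$. Let $\alpha^*$ be $1$ on the $t$'s and $0$ on the $s$'s. This potential is tight on all these moves, so both the flow and the potential are optimal. The moves form a spanning tree. By complementary slackness, $\alpha^*$ is the unique optimum up to a constant.

Only the trips $s_i\to t_i$ with $i\ge1$ can contribute to the gain. Thus $\gain(\alpha)=\sum_i(h_i)_+$, where $h_i=\alpha(t_i)-\alpha(s_i)-1\le1$. If $ij$ is an edge, then
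\[
h_i+h_j=\big(\alpha(t_i)-\alpha(s_j)-1\big)+\big(\alpha(t_j)-\alpha(s_i)-1\big)\le0 .
\]
So the indices with $h_i>0$ form an independent set.

Conversely, let $I$ be independent. Put $\alpha(s_i)=0$ and $\alpha(t_i)=2$ for $i\in I$, and $\alpha=1$ elsewhere. This is a potential with gain $|I|$. By Proposition~\ref{prop:dual}(i), $\Gamma$ lies between the independence number of $G$ and twice that number. The independence number is NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$~\cite{Has,Zuc}, and $n=2m+2$.
\end{proof}

This reduction depends on subtracting the monopolist's cost: $W$ itself is between $RC(\Lambda)$ and $2RC(\Lambda)$ on its instances. With balanced demand there is nothing to subtract, and a much better approximation is available.

\begin{proposition}\label{prop:sdp}
For symmetric travel times, $W$ can be approximated within $O(\sqrt{\log n})$ in polynomial time. If the demand is also balanced, the same holds for $\Gamma$.
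\end{proposition}

The proof is the usual Gaussian rounding~\cite{NRT,FLT}, and is given in Appendix~\ref{app}.

\section{Adversarial Price of Fragmentation: The Balanced Setting}

We now show that the factor in Proposition~\ref{prop:sdp} cannot be reduced below a fixed power of $\log n$.

\begin{theorem}\label{thm:main}(\textbf{Balanced demand})
Consider instances with symmetric travel times and $\Lambda_{ij}=\Lambda_{ji}\in\{0,1\}$. On these instances $\Gamma=W$, and:
\begin{itemize}
\item it is NP-hard to approximate $\Gamma$ within any constant factor;
\item there is a constant $c>0$ such that, unless NP${}\subseteq{}$QP, no deterministic quasi-polynomial-time algorithm approximates $\Gamma$, for all large $n$, within
\[
c\,\frac{(\log n)^{1/6}}{(\log\log n)^{4/3}} .
\]
\end{itemize}
\end{theorem}

The idea is as follows. Each district of our network is a grid in $\R^D$, and it is associated with a small part of a Boolean formula. Inside a district, the gradient of a potential must be a mixture of vectors that represent solutions of that part. A potential that stretches the trips needs a long gradient. Short bridges between districts force the gradient to change slowly from one district to the next. A satisfying assignment gives gradients that are both long and slowly changing. We show that a formula which is far from satisfiable has no such gradients.

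In this section $q$ is an integer larger than a suitable absolute constant, and all implied constants are absolute. We write $|\cdot|$ for the Euclidean norm of a vector and $\zeta$ for a standard Gaussian vector. The letters $i,j$ now denote elements of $[q]$, which we call \emph{positions}.

\subsection{Tools}

We use three published results.

\medskip\noindent\textbf{A hard game}~\cite{Feige,Raz}: There is $\varepsilon_0>0$ for which the following is NP-hard. We are given a CNF formula on $N$ variables, with three distinct variables in each clause and each variable in five clauses. We must distinguish satisfiable formulas (YES) from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses (NO).

In the $r$-fold game of the formula, a referee picks $r$ independent uniform pairs, each consisting of a clause and one of its variables. We call this choice a \emph{constraint}. The left player's \emph{question} is the list of clauses, and she answers with a satisfying assignment for each clause. The right player's question is the list of variables, and he answers with a bit for each. The referee accepts if the answers agree in all $r$ pairs. For a NO formula, every pair of strategies is accepted with probability at most $2^{-c_0r}$, where $c_0>0$ is absolute.

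\medskip\noindent\textbf{Expanders} (see~\cite[Section 2]{Dinur}): There are constants $k_0,C_0$ such that, for every $m$, one can construct in time polynomial in $m$ a $k_0$-regular multigraph on $m$ vertices with the following property. For every real function $h$ on its vertices, under the uniform distribution,
\begin{equation}\label{eq:exp}
\Var h\le C_0\max_{\text{edges }uu'}\big(h(u)-h(u')\big)^2 .
\end{equation}

\medskip\noindent\textbf{Dimension reduction}~\cite{EIO,Siv}: Given a finite set $\mathcal S$ of at least two rational vectors, one can compute in deterministic polynomial time a rational linear map $\Pi$ into $\R^D$, with $D=O(\log|\mathcal S|)$, such that $\frac12|x|^2\le|\Pi x|^2\le2|x|^2$ for all $x\in\mathcal S$.

\subsection{The Network}

Choose $r=O(\log q)$ so that $2^{-c_0r}\le q^{-5}$. Encode the answers of both players in one alphabet $\Sigma$ of size $7^r$. Unused symbols are always rejected.

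\medskip\noindent\textbf{Districts}: A \emph{district} $u$ is a choice of a constraint $e_{ij}$ for each pair of positions $i<j$. Position $i$ receives the left question of $e_{ij}$, and position $j$ receives the right question. The \emph{view} $u_i$ is the list of the $q-1$ questions received by $i$. Let $U$ be the set of districts, with the uniform distribution. The constraints $e_{ij}$ are then independent.

Two districts are in the same \emph{$i$-class} if they give the same view to every position other than $i$. We write $\E_i$ for averaging over the $i$-class. For each $i$, put an expander on every $i$-class, and let $H$ be the union of all these graphs. It has degree at most $k_0q\le q^2$. Districts at distance $m$ in $H$ differ in at most $m$ views.

\medskip\noindent\textbf{Labelings}: A \emph{label} for a position consists of one answer for each of its $q-1$ constraints. The set of labels is $A=\Sigma^{q-1}$. Labels for $i$ and $j$ are \emph{compatible in $u$} if their two answers to the constraint between $i$ and $j$ are accepted.

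A \emph{labeling} $a\in A^q$ is \emph{admissible in $u$} if there are at least $q/2$ positions whose labels are pairwise compatible in $u$. Every district has an admissible labeling, since each constraint can be answered separately. We ask for only half of the positions so that a fully compatible labeling stays admissible in nearby districts.

\medskip\noindent\textbf{Vectors}: Let $d$ be the least even integer with $d\ge40\ln q$. For $T=(t_1,\dots,t_d)\in[q]^d$, write $a_T=(a_{t_1},\dots,a_{t_d})$. Let $\Phi(a)$ have one coordinate for each $(T,b)\in[q]^d\times A^d$, equal to $q^{-d/2}$ if $a_T=b$ and to $0$ otherwise. If $a$ and $a'$ differ in $m$ positions, then
\begin{equation}\label{eq:tensor}
\ip{\Phi(a)}{\Phi(a')}=(1-m/q)^d .
\end{equation}
For a signed measure $\pi$ on labelings, put $\Phi(\pi)=\sum_a\pi(a)\Phi(a)$ and $\|\pi\|_1=\sum_a|\pi(a)|$. The next two lemmas compress these vectors and discretize the resulting space. Their proofs are in Appendix~\ref{app}.

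\begin{lemma}\label{lem:jl}
In time $2^{O(q^3\log q)}$ one can compute a rational linear map $\Pi$ into $\R^D$, with $D=O(q^3\log q)$, such that the vectors $g_a=\Pi\Phi(a)$ satisfy:
\begin{enumerate}
\item[(i)] $\frac12\le|g_a|^2\le2$;
\item[(ii)] $|g_a-g_{a'}|^2\le4dm/q$ if $a$ and $a'$ differ in at most $m$ positions;
\item[(iii)] if $x=\Phi(\pi)$ with $\|\pi\|_1\le2$, then $|\Pi x|^2\le2|x|^2+16/q$ and $|x|^2\le2|\Pi x|^2+16/q$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:grid}
There are a set $Z\subset\mathbb Q^D$ of size $(qD)^{2D}$, computable in time polynomial in its size, and a rounding map $z\mapsto[z]$ from $\R^D$ to $Z$, such that $[\zeta]$ is uniform on $Z$ and $\E|\zeta-[\zeta]|^2\le1/q$.
\end{lemma}

For each district define a convex set and its support function,
\[
K_u=\operatorname{conv}\{\pm g_a:\ a\text{ admissible in }u\},
\qquad
\|z\|_u=\max_{v\in K_u}\ip vz .
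\]
Then $\|\cdot\|_u$ is a seminorm, and $\|z\|_u\le\sqrt2\,|z|$.

\medskip\noindent\textbf{Stations and travel times}: The stations are the pairs $(u,w)\in U\times Z$. Fix a rational $\lambda$ between $8\sqrt{d\ln q/q}$ and $9\sqrt{d\ln q/q}$, so that $\lambda=\Theta(\log q/\sqrt q)$. There are two kinds of two-way roads:
\begin{itemize}
\item a \emph{street} of length $\|w-w'\|_u$ joins $(u,w)$ and $(u,w')$;
\item a \emph{bridge} of length $\lambda$ joins $(u,w)$ and $(u',w)$ whenever $uu'$ is an edge of $H$.
\end{itemize}
Let $\delta$ be the minimum of $2$ and the shortest-path distance. This is a pseudometric. The travel time between distinct stations is $\tau=\delta+1/q$, which is a metric.

\medskip\noindent\textbf{Demand}: There is one trip between each ordered pair of distinct stations in the same district. Put $\Omega=|U||Z|^2$. By Proposition~\ref{prop:dual}(iii),
\begin{equation}\label{eq:obj}
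\Gamma/\Omega=\max_\alpha\ \E\,\big|\alpha(u,w)-\alpha(u,w')\big| ,
\end{equation}
where $u,w,w'$ are independent and uniform.

\subsection{Satisfiable Formulas}

\begin{proposition}\label{prop:yes}
For a YES formula, $\Gamma\ge c_1\Omega$, where $c_1>0$ is absolute.
\end{proposition}

\begin{proof}
Answer every question according to one satisfying assignment. This gives a labeling $\sigma(u)$ whose labels are pairwise compatible in $u$, and whose $i$th label depends only on $u_i$. Put $F(u,z)=\ip{g_{\sigma(u)}}{z}$. Call a station $(u,w)$ \emph{regular} if
\[
|F(u',w)-F(u,w)|\le\lambda\operatorname{dist}_H(u,u')\qquad\text{for all }u' .
\]

We first show that most stations are regular. Fix $u$, and let $u'$ be at distance $m\ge1$ from $u$. By Lemma~\ref{lem:jl}(ii), the vector $y=g_{\sigma(u')}-g_{\sigma(u)}$ has $|y|\le2\sqrt{dm/q}$. The event $|\ip y\zeta|>|y|\sqrt{8m\ln q}$ has probability at most $2q^{-4m}$. There are at most $q^{2m}$ such districts $u'$, so all these events together have probability at most $2\sum_{m\ge1}q^{-2m}\le1/q$.

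Let $\mathcal G_u$ be the event that none of them occurs and $|\zeta-[\zeta]|\le1$. By Lemma~\ref{lem:grid} and Markov's inequality, $\mathcal G_u$ has probability at least $1-2/q$. On $\mathcal G_u$,
\[
|\ip y{[\zeta]}|\le2\sqrt{dm/q}\,\big(\sqrt{8m\ln q}+1\big)\le m\lambda ,
\]
so $(u,[\zeta])$ is regular.

Next, take a path of length less than $2$ from a regular station $(u,w)$ to a station $(u',w')$. Suppose it uses $m$ bridges. Then $m<2/\lambda\le q/2$. Write
\[
F(u',w')-F(u,w)=\big[F(u',w)-F(u,w)\big]+\ip{g_{\sigma(u')}}{w'-w} .
\]
By regularity, the bracket is at most $m\lambda$ in absolute value.

Every district $u''$ on the path is within distance $m$ of $u'$ in $H$. Hence $\sigma(u')$ agrees with $\sigma(u'')$ in at least $q/2$ positions, and so it is admissible in $u''$. Thus $|\ip{g_{\sigma(u')}}z|\le\|z\|_{u''}$ for all $z$. Since $w'-w$ is the sum of the displacements along the streets of the path, the last term is at most their total length in absolute value. So $|F(u',w')-F(u,w)|$ is at most the length of the path.

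It follows that $F$, truncated to $[-1,1]$, is $1$-Lipschitz for $\delta$ on the regular stations. Call this truncation $\bar F$. It extends to the potential $\alpha(x)=\min_{x'\text{ regular}}\{\bar F(x')+\delta(x,x')\}$.

Finally, let $p>0$ be the probability that a standard normal variable exceeds $3\sqrt2$. By Lemma~\ref{lem:jl}(i), $F(u,\zeta)\ge3$ with probability at least $p$. If $\mathcal G_u$ also holds, then $F(u,[\zeta])\ge3-\sqrt2>1$, and $\alpha(u,[\zeta])=1$. So in each district $\alpha$ equals $1$ on at least a fraction $p-2/q\ge p/2$ of the stations. The same argument applies to the value $-1$. By \eqref{eq:obj}, $\Gamma/\Omega\ge p^2/2$.
\end{proof}

\subsection{Formulas Far from Satisfiable}

The following lemma is the central step. It says that, up to a small error, any choice of vectors from the sets $K_u$ changes by a constant fraction of its length when a single view is resampled. In the YES case, by comparison, $g_{\sigma(u)}$ changes by only $O(\sqrt{d/q})$.

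\begin{lemma}\label{lem:select}
For a NO formula, every map $v:U\to\R^D$ with $v(u)\in K_u$ for all $u$ satisfies
\[
\E|v|^2\le C\Big(\frac1q\sum_{i=1}^q\E|v-\E_iv|^2+\frac1q\Big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For each $u$, choose a signed measure $\pi_u$ on the labelings admissible in $u$, with $\|\pi_u\|_1\le1$ and $v(u)=\Pi\Phi(\pi_u)$. Put $x(u)=\Phi(\pi_u)$. We first prove the inequality for $x$.

\emph{Lists.} Let $\mu^i_u$ be the average of the nonnegative measures $|\pi_{u'}|$ over the $i$-class of $u$. It has mass at most $1$. For $j\ne i$, define
\[
L^i_j(u)=\big\{\ell\in A:\ \mu^i_u\{a:a_j=\ell\}\ge1/q\big\} .
\]
This list has at most $q$ labels, and it is determined by the views other than $u_i$. Call $u$ \emph{clean} if there is no pair $i<j$ for which some label in $L^j_i(u)$ is compatible in $u$ with some label in $L^i_j(u)$.

Fix $i<j$ and all constraints except $e_{ij}$. The list $L^j_i$ is now a function of the left question of $e_{ij}$ alone, and $L^i_j$ is a function of the right question alone. Order each list. Given $k,k'\le q$, let the left player answer as the $k$th label of $L^j_i$ does, and the right player as the $k'$th label of $L^i_j$ does. A player whose list is too short answers with a fixed symbol. These are strategies in the $r$-fold game, so they succeed with probability at most $q^{-5}$. Summing over $k,k',i,j$ gives
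\begin{equation}\label{eq:clean}
\Pr[u\text{ is not clean}]\le1/q .
\end{equation}

\emph{Light coordinates.} Fix a clean $u$. Call a coordinate $(T,b)$ \emph{$i$-light} if there is $k\le d$ with $t_k\ne i$ and $b_k\notin L^i_{t_k}(u)$. Call it \emph{good} if it is $i$-light for at least $q/20$ positions $i$. We claim that, for every $a$ admissible in $u$ and uniform $T\in[q]^d$,
\begin{equation}\label{eq:good}
\Pr_T\big[(T,a_T)\text{ is not good}\big]\le1/q .
\end{equation}

Let $m_i$ be the number of $j\ne i$ with $a_j\notin L^i_j(u)$. Since $u$ is clean, each compatible pair $a_i,a_j$ contributes to $m_i$ or to $m_j$. So
\[
\sum_im_i\ge\binom{\lceil q/2\rceil}2\ge\frac{q^2}{10}.
\]
As $m_i\le q$, at least $q/20$ positions have $m_i\ge q/20$. For each such position, $(T,a_T)$ fails to be $i$-light with probability at most $(19/20)^d\le q^{-2}$. A union bound proves \eqref{eq:good}.

\emph{Bounding the norm.} Put $x_T(b)=\pi_u\{a:a_T=b\}$, so that $|x(u)|^2=\E_T\sum_bx_T(b)^2$. Since $|x_T(b)|\le1$, inequality \eqref{eq:good} gives
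\[
\E_T\sum_{b:\,(T,b)\text{ not good}}x_T(b)^2
\le\sum_a|\pi_u(a)|\,\Pr_T\big[(T,a_T)\text{ is not good}\big]\le\frac1q .
\]

For the remaining coordinates, note that $|\E_ix_T(b)|\le\mu^i_u\{a:a_T=b\}$. For each $T$ these bounds sum over $b$ to at most $1$, and they are less than $1/q$ on $i$-light coordinates. So the squares of $\E_ix_T(b)$ over the $i$-light coordinates sum to at most $1/q$. Therefore
\[
\E_T\sum_{b:\,(T,b)\ i\text{-light}}x_T(b)^2\le2\,|x(u)-\E_ix(u)|^2+\frac2q .
\]
Sum this over $i$. Every good coordinate is counted at least $q/20$ times, and hence
\[
|x(u)|^2\le\frac{40}q\sum_i|x(u)-\E_ix(u)|^2+\frac{41}q .
\]
If $u$ is not clean, we still have $|x(u)|\le1$. By \eqref{eq:clean},
\[
\E|x|^2\le\frac{40}q\sum_i\E|x-\E_ix|^2+\frac{42}q .
\]

\emph{Returning to $v$.} Apply Lemma~\ref{lem:jl}(iii) to $\pi_u$, and to the difference between $\pi_u$ and its average over the $i$-class. This gives
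\[
|v|^2\le2|x|^2+16/q,\qquad |x-\E_ix|^2\le2|v-\E_iv|^2+16/q .
\]
Substituting completes the proof.
\end{proof}

The inequality of Lemma~\ref{lem:select} is quadratic, so it passes from gradients to functions with no further loss.

\begin{lemma}\label{lem:poincare}
For a NO formula, let $f:U\times\R^D\to\R$ satisfy $|f(u,z)-f(u,z')|\le\|z-z'\|_u$ for all $u,z,z'$. Then
\[
\E_u\Var_\zeta f(u,\zeta)\le C\Big(\frac1q\sum_{i=1}^q\E_{u,\zeta}(f-\E_if)^2+\frac1q\Big).
\]
\end{lemma}

\begin{proof}
For a Lipschitz function $h$ on $\R^D$ and $0<t<1$, put
\[
\nabla_th(z)=\E_{\zeta'}\big[(\nabla h)(\sqrt t\,z+\sqrt{1-t}\,\zeta')\big],
\]
where $\zeta'$ is standard Gaussian. We use the standard identity
\begin{equation}\label{eq:hermite}
\Var h(\zeta)=\int_0^1\E|\nabla_th(\zeta)|^2\,dt .
\end{equation}
To verify it, let $h_k$ be the Hermite component of $h$ of degree $k$. Then $\nabla h_k$ has degree $k-1$, and $\E|\nabla h_k|^2=k\,\E h_k^2$. The averaging multiplies $\nabla h_k$ by $t^{(k-1)/2}$. So the integrand is $\sum_{k\ge1}kt^{k-1}\E h_k^2$, which integrates to the variance.

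The function $f(u,\cdot)$ is Lipschitz, so it is differentiable almost everywhere. Where it is differentiable, $\ip{\nabla f}y\le\|y\|_u$ for all $y$, which means that $\nabla f\in K_u$. By convexity, $\nabla_tf(u,z)\in K_u$ for all $t$ and $z$.

Fix $t$ and $z$, and apply Lemma~\ref{lem:select} to $v(u)=\nabla_tf(u,z)$. By linearity, $v-\E_iv=\nabla_t(f-\E_if)$. Now average over Gaussian $z$, integrate over $t$, and use \eqref{eq:hermite} on both sides. The lemma follows because a variance is at most the second moment.
\end{proof}

\begin{proposition}\label{prop:no}
For a NO formula, $\Gamma=O(\lambda\Omega)$.
\end{proposition}

\begin{proof}
Let $\alpha$ be a potential, and put $\alpha'(x)=\min_{x'}\{\alpha(x')+\delta(x,x')\}$. Then $\alpha'$ is $1$-Lipschitz for $\delta$, and $\alpha-1/q\le\alpha'\le\alpha$. Define
\[
f(u,z)=\min_{w\in Z}\big\{\alpha'(u,w)+\|z-w\|_u\big\}.
\]
This function satisfies the hypothesis of Lemma~\ref{lem:poincare}. Because of the streets, it agrees with $\alpha'$ on $U\times Z$. By Lemma~\ref{lem:grid},
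\begin{equation}\label{eq:round}
\E\big(f(u,\zeta)-\alpha'(u,[\zeta])\big)^2\le2/q .
\end{equation}

For fixed $w$, the bridges ensure that $\alpha'(\cdot,w)$ changes by at most $\lambda$ across each edge of $H$. Applying \eqref{eq:exp} in every $i$-class gives $\E(\alpha'-\E_i\alpha')^2\le C_0\lambda^2$. The map $h\mapsto h-\E_ih$ is an orthogonal projection, so \eqref{eq:round} yields
\[
\E(f-\E_if)^2\le2C_0\lambda^2+4/q .
\]
Since $1/q\le\lambda^2$, Lemma~\ref{lem:poincare} gives $\E_u\Var_\zeta f=O(\lambda^2)$. Using \eqref{eq:round} again,
\[
\E\big|\alpha(u,w)-\alpha(u,w')\big|\le\frac1q+2\sqrt{2/q}+\sqrt{2\,\E_u\Var_\zeta f}=O(\lambda).
\]
The proposition follows from \eqref{eq:obj}.
\end{proof}

\subsection{Size of the Network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:yes} and~\ref{prop:no}, the values of $\Gamma/\Omega$ for YES and NO formulas are separated by a factor of at least $c_2\sqrt q/\log q$, where $c_2>0$ is absolute.

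There are $(5N)^r$ constraints, so
\[
\log n=\binom q2r\log(5N)+2D\log(qD)=O\big(q^2\log q\,\log N+q^3\log^2q\big).
\]
The construction is deterministic. It computes $\Pi$, the expanders and the grid. It finds each street length by listing the $2^{O(q^2\log q)}$ labelings, and then computes shortest paths. The total time is $2^{O(q^2\log q\log N+q^3\log^2q)}$.

If $q$ is a large constant, the time is polynomial in $N$ and the gap is as large a constant as we wish. This proves the first statement.

For the second, take $q=\lceil\log N\rceil$. The time is quasi-polynomial in $N$, and $\log n=O(q^3\log^2q)$. Also $n\ge N$, and the function $s^{1/6}/(\log s)^{4/3}$ is increasing for large $s$. Hence
\[
\frac{(\log n)^{1/6}}{(\log\log n)^{4/3}}
=O\Big(\frac{\sqrt q\,(\log q)^{1/3}}{(\log q)^{4/3}}\Big)
=O\Big(\frac{\sqrt q}{\log q}\Big).
\]
For small enough $c$, an algorithm with the stated factor therefore distinguishes YES formulas from NO formulas. If its running time is quasi-polynomial in $n$, it is also quasi-polynomial in $N$.
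\end{proof}

\section{Insights and Extensions}

\subsection{Insights}

Resilience to random splitting does not make the worst split easy to assess. The instances of Theorem~\ref{thm:general} pass the resilience test of~\cite{SSB}, yet their adversarial PoF is about as hard to approximate as that of any instance.

Unless P${}={}$NP, a constant-factor guarantee has to use more about the travel times than symmetry and the triangle inequality. The hard networks are artificial, and real geometry can help a great deal. The New York experiments in~\cite{SSB} use Manhattan distances. For them, Proposition~\ref{prop:easy} gives upper and lower bounds within a factor $4$ of each other after one solution of the monopolist's linear program.

\subsection{Extensions}

Theorem~\ref{thm:main} remains true if every market share must lie in $[\frac12-\eta,\frac12+\eta]$, for any fixed rational $\eta\in(0,\frac12]$. Such splits have the form $\Lambda^a=(\frac12-\eta)\Lambda+2\eta\Lambda'$ with $0\le\Lambda'\le\Lambda$. Adding balanced demand does not change $RC$, so the worst loss is exactly $2\eta\Gamma$.

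The results also extend to any fixed number $k\ge2$ of firms, with a loss of a factor $k$. Indeed, the worst loss $\Gamma_k$ is at least $\Gamma$. The proof of Proposition~\ref{prop:dual}(i) shows that it is at most $k\max_\alpha\gain(\alpha)\le k\Gamma$.

The exponent for balanced demand remains between $1/6$ and $1/2$. In our construction, a gap $K$ needs about $K^2$ positions. A labeling then has about $K^4$ bits, and preserving the convex hull to accuracy $1/K$ costs a further factor $K^2$ in the dimension. A better exponent along these lines would need a saving in one of these steps.

\section{Conclusions}

The scaling regime of the Price of Fragmentation under random splitting can be read from a linear program. Under standard complexity assumptions, its worst case cannot be efficiently estimated even within a constant factor. For general demand the best factor is $n^{1-o(1)}$ unless P${}={}$NP. For balanced demand with symmetric travel times it lies between $(\log n)^{1/6-o(1)}$ and $O(\sqrt{\log n})$ unless NP${}\subseteq{}$QP. It would be useful to know which road geometries, besides the Manhattan plane, admit a constant factor.

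\appendix

\section{Proofs of Auxiliary Results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
By Proposition~\ref{prop:dual}, it is enough to approximate $Q$. Let $Q^*$ be the maximum of $\sum\Lambda_{ij}|y_i-y_j|$ over vectors $y_i\in\R^n$ with $|y_i-y_j|\le\tau_{ij}$. Clearly $Q\le Q^*$. In terms of the Gram matrix, the constraints are linear and the objective is a sum of square roots of linear functions. So $Q^*$ is the value of a semidefinite program, and can be computed within a factor $2$ in polynomial time.

Take optimal vectors and put $\alpha_i=\ip\zeta{y_i}/\sqrt{8\ln n}$. Let $\mathcal F$ be the event that $\alpha$ is a potential. By a union bound, $\mathcal F$ fails with probability at most $n^2\cdot n^{-4}\le1/4$. The Cauchy--Schwarz inequality gives, for every vector $y$,
\[
\E\big[\,|\ip\zeta y|\,\mathbf 1_{\mathcal F}\big]\ge\big(\sqrt{2/\pi}-\tfrac12\big)|y|\ge|y|/4 .
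\]
Summing over the trips gives $Q\ge Q^*/(4\sqrt{8\ln n})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jl}]
Let $\mathcal S$ be the set of averages of $q$ vectors, with repetition allowed, from $\{0\}\cup\{\pm\Phi(a):a\in A^q\}$. Then
\[
|\mathcal S|\le(2|A|^q+1)^q=2^{O(q^3\log q)}.
\]
The vectors are rational because $d$ is even, and they have $(q|A|)^d=2^{O(q\log^2q)}$ coordinates. Let $\Pi$ be the dimension reduction map for $\mathcal S$. The bounds on $D$ and on the running time follow.

The unit vector $\Phi(a)$ lies in $\mathcal S$, which gives (i). So does $(\Phi(a)-\Phi(a'))/q$. By \eqref{eq:tensor} and Bernoulli's inequality, $|\Phi(a)-\Phi(a')|^2\le2dm/q$, which gives (ii).

For (iii), first suppose $\|\pi\|_1\le1$. Let $X$ equal $\operatorname{sign}(\pi(a))\Phi(a)$ with probability $|\pi(a)|$, and $0$ with the remaining probability. Its mean is $x$. The average $\bar X$ of $q$ independent copies lies in $\mathcal S$. Since $|X|^2\le1$ and $|\Pi X|^2\le2$,
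\[
|x|^2\le\E|\bar X|^2\le|x|^2+\frac1q,
\qquad
|\Pi x|^2\le\E|\Pi\bar X|^2\le|\Pi x|^2+\frac2q .
\]
The two expectations are within a factor $2$ of each other. Hence $|\Pi x|^2\le2|x|^2+2/q$ and $|x|^2\le2|\Pi x|^2+4/q$. For $\|\pi\|_1\le2$, apply these bounds to $\pi/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $M=(qD)^2$, and cut the line into $M$ intervals of equal Gaussian measure. Choose a rational point inside each interval. For the two unbounded intervals, choose it within distance $1$ of the finite endpoint. Every interval has length at least $1/M$, so such points with $O(\log M)$ bits can be found in time polynomial in $M$. Let $Z$ be the $D$th Cartesian power of this set of points, and round each coordinate to the point of its interval. Then $[\zeta]$ is uniform on $Z$.

Let $\pm s$ be the outermost cuts. The Gaussian tail bound gives $s^2\le2\ln M$. In one coordinate, the bounded intervals contribute at most $(2s)^2/M$ to the mean squared rounding error.

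Conditioned on exceeding $s$, a standard normal variable overshoots $s$ by an amount with density proportional to $e^{-sy-y^2/2}$ on $y\ge0$. This is stochastically smaller than the absolute value of a standard normal variable, so it has second moment at most $1$. Each unbounded interval therefore contributes at most $2/M$. Altogether,
\[
\E|\zeta-[\zeta]|^2\le\frac{D(8\ln M+4)}{M}\le\frac1q
\]
for large $q$.
\end{proof}

\end{document}
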